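# A Short Analysis of Differentially Private Federated Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the three performance theorems of Zhou and Chowdhury for federated linear contextual bandits: one under silo-level local differential privacy and two under shuffle differential privacy. The hardest step in the original analysis is privacy amplification for shuffled Gaussian messages. We replace its clone reduction by one identity: the shuffled likelihood ratio, minus one, is a conditional expectation of an average of martingale differences. A single elementary moment inequality then gives both amplification and composition. The regret bounds follow from one trace inequality per batch. We also show that the original privacy statements need two corrections. Privacy against the replacement of a user requires the lazy version of the algorithm, and one noise constant must in general be 9 rather than 8.

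## 1 Introduction

In a cross-silo federated linear contextual bandit (LCB), $M$ silos each serve one new user in each of $T$ rounds. Silo $i$ sees a context $c_{t,i}$, picks an action $a_{t,i}$ with feature $x_{t,i}=\phi_i(c_{t,i},a_{t,i})\in\mathbb R^d$, and receives the reward $y_{t,i}=\langle x_{t,i},\theta^*\rangle+\eta_{t,i}$. We order the pairs $(t,i)$ lexicographically and assume that $\eta_{t,i}$ has mean zero given the past and $x_{t,i}$. The silos cooperate through an untrusted server to control the group regret
$$R_M(T)=\sum_{i=1}^M\sum_{t=1}^T\Big[\max_a\langle\phi_i(c_{t,i},a),\theta^*\rangle-\langle x_{t,i},\theta^*\rangle\Big].$$

Zhou and Chowdhury [ZC] combine batched LinUCB with a distributed binary tree mechanism. Up to dimension and logarithmic factors, they bound the cost of privacy by $M^{3/4}\sqrt{T/\epsilon}$ under silo-level local differential privacy (LDP). Under shuffle differential privacy (SDP) they obtain $\sqrt{MT/\epsilon}$, by two different protocols.

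### 1.1 Our Contributions

**Amplification without clones.** The amplification proof in [ZC] builds several auxiliary randomizers, imports five lemmas from [LR] and further arguments from [FMT], and ends with advanced composition. Our proof (Appendix C.1) uses none of these. It averages over $M$ transpositions and applies one moment inequality, which we also prove.

**Direct regret and vector-sum analyses.** Our regret proof needs no auxiliary single agent, determinant-ratio lemma or sequential elliptical potential lemma. We reduce the vector-sum protocol to the Gaussian mechanism by the de Moivre–Laplace theorem, so the privacy theorem of [CJMP] is not needed either.

**Precise scope.** We prove the regret bounds for both versions of the algorithm in [ZC]. We prove privacy on the full parameter ranges of [ZC], for the adjacency relation that their proofs use. For the lazy version, this gives privacy exactly as they define it. For the other version, that conclusion is false (Section 4).

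## 2 Related Work

Private federated LCBs were introduced in [DP]. The algorithm, protocols and target bounds studied here are those of [ZC], which build on the tree mechanism [CSS, DNPR]. Our confidence bound uses the method of mixtures as in [APS] and the shifted regularizer of [SS]. Splitting batches by the growth of a determinant comes from [WHCW]. Trace potentials for whole batches appear in [H+] and [PMV].

The standard routes to amplification by shuffling are privacy blankets [BBGN] and clones [FMT]. Both decompose each local distribution as a mixture. For Gaussian noise, [LT] computes Rényi divergences when all unchanged inputs coincide, and [TL] analyzes the blanket bound asymptotically.

The closest precedent for our argument is in compound decision theory. Greenshtein and Ritov [GR] bound the second moment of a likelihood ratio between permutation mixtures by passing to a more informative experiment, in which the ratio is an average. That idea underlies Lemma 5. Han and Niles-Weed [HN] bound the total variation distance between permutation mixtures that differ in one component. What we add is an $L^p$ bound that is linear in the sensitivity, does not depend on the dimension, and composes directly along the tree. The moment inequality we use is known [Rio].

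## 3 Differential Privacy in Federated LCBs

As in [ZC], we assume $y_{t,i}\in[0,1]$, $\|\theta^*\|\le1$ and $\|\phi_i(c,a)\|\le1$. The batch size $B$ divides $T$. Put $K=T/B$ and $\kappa=1+\log_2K$, so that $1\le\kappa\le T$.

### 3.1 Algorithm

After each batch, the server publishes estimates $\widetilde W$ of $\sum xx^\top$ and $\widetilde U$ of $\sum xy$, where the sums run over all observations so far. Both estimates start at zero. In round $t$, silo $i$ forms
$$V=\lambda I+\widetilde W+W_i,\qquad \hat\theta=V^{-1}(\widetilde U+U_i).$$
It then picks an available feature $x$ maximizing $\langle x,\hat\theta\rangle+\beta\|x\|_{V^{-1}}$. A fixed rule breaks ties and selects an action if $V$ is not positive definite. There are two versions.

- In the **eager** version (Algorithm 1 of [ZC]), $W_i$ and $U_i$ are the silo's own sums over the current batch so far.
- In the **lazy** version (Appendix F.2 of [ZC]), these two terms are omitted.

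### 3.2 Privacy Protocols

The *record* of an observation is
$$z=\big(xy,\ (x_jx_l)_{j\le l}\big)\in[-1,1]^m,\qquad m=d+d(d+1)/2.$$
Let $\Delta$ bound the distance between any two possible records. One can always take $\Delta^2=9/2$, since with $c=\langle x,x'\rangle$,
$$\|z-z'\|^2\le\|xy-x'y'\|^2+\|xx^\top-x'x'^\top\|_F^2\le(2+2|c|)+(2-2c^2)\le\tfrac92 .$$

Let $J_k=\{k-2^v+1,\dots,k\}$, where $2^v$ is the largest power of two dividing $k$. Each batch belongs to at most $\kappa$ of $J_1,\dots,J_K$. Each prefix $\{1,\dots,k\}$ is a disjoint union of at most $\kappa$ of $J_1,\dots,J_k$.

After batch $k$, the server estimates the sum of all records from the batches in $J_k$. It adds at most $\kappa$ such estimates to obtain $\widetilde U$ and the symmetric matrix $\widetilde W$. The estimate for $J_k$ comes from one of two protocols.

**Gaussian protocol.** Each silo sends the sum of its records from $J_k$, called its *p-sum*, plus fresh $\mathcal N(0,\sigma_0^2I_m)$ noise. Under SDP, a shuffler permutes the $M$ messages uniformly. The server adds them. In [ZC] the vector and matrix parts are shuffled separately, which is a post-processing of our joint shuffle.

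**Vector-sum protocol [CJMP].** There are $n=MB|J_k|$ records and two integer parameters $g,b$, which may depend on $n$. For each coordinate $w$ of each record, the silo sends $g+b$ bits labelled by the coordinate's index. The number of ones among them is
$$\lfloor g(w+1)/2+u\rfloor+\mathrm{Bin}(b,1/4),\qquad u\sim\mathrm{Unif}[0,1),$$
with fresh randomness each time. All bits are shuffled. If $C$ ones carry a given label, the server estimates that coordinate of the sum by $\frac2g(C-nb/4)-n$.

### 3.3 Privacy Notions

A transcript is $(\epsilon,\delta)$-private if its laws $P,P'$ under any two adjacent inputs satisfy $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

- **Silo-level LDP** requires this of each silo's messages, with the other silos' messages held fixed.
- **SDP** requires this of the shuffler's entire output.

An *input* to a protocol is a rule that determines the records of each batch from the earlier messages. Two inputs are *adjacent* if there is one pair $(t,i)$ such that, given the same earlier messages, all records other than $z_{t,i}$ agree. This covers two cases.

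1. **Record streams differing in one entry.** This is the relation used in the privacy proofs of [ZC]; see their sensitivity remark in Section 5.2. It does not depend on the version of the algorithm.
2. **Datasets differing in one user, under the lazy version.** A user consists of a context and a reward for every action, as in the definitions of [ZC]. Under the lazy version, her record depends only on her own data and the earlier messages.

## 4 Gaps in the Original Privacy Statements

The following examples show that the qualifications in our theorems are necessary. They are not used in the proofs.

**Example 1 (the eager version is not private against replacing a user).** Take $d=1$, $B=T$ and all rewards equal to $1$. At silo 1, the first user offers only the feature $+1$ in one dataset and only $-1$ in the other. Every later user at that silo offers both.

The two features have equal bonuses. So for every $\lambda>0$ and all confidence radii, the eager rule repeats the first sign throughout. The silo's sum $\sum xy$ is therefore $T$ in one dataset and $-T$ in the other.

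Fix $M$ and let $T\to\infty$. Since $\kappa=1$, the noise prescribed in [ZC] for silo-level LDP and for the vector-sum protocol has bounded variance. The datasets are then distinguishable with probability tending to one.

For their amplification theorem, take $\epsilon=\delta=T^{-2}$. The summed Gaussian noise has standard deviation $O(\epsilon^{-1}\log^{3/2}T)$, so the total variation distance is $\Omega(\epsilon T/\log^{3/2}T)$. Privacy would bound it by $e^\epsilon-1+\delta\le3\epsilon$.

**Example 2 (the constant 8 is too small in general).** The LDP variance $8\kappa(\log(2/\delta)+\epsilon)/\epsilon^2$ in [ZC] is derived from the premise that the vector and matrix parts each have sensitivity one. That premise would give $\Delta^2\le2$.

Take $T=M=1$, rewards $1$, and features $(\cos a,\sin a)$ and $(\sin a,\cos a)$ with $\sin2a=-1/2$. The two records are at squared distance $9/2$. Under $P'$, the variable $\log(dP'/dP)$ is $\mathcal N(v/2,v)$ with $v=9/(2\sigma_0^2)$. Let $E$ be the event that it exceeds $1.01\epsilon$.

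For fixed $\epsilon$ and $\delta\to0$, the Gaussian tail gives $P'(E)=\delta^{(8/9)(1.01)^2+o(1)}\ge\delta^{0.91}$. Hence, for small $\delta$,
$$P'(E)-e^\epsilon P(E)\ge(1-e^{-0.01\epsilon})\,\delta^{0.91}>\delta .$$

## 5 Theoretical Results

Fix $T\ge2$ and $\alpha\in(0,1]$, and put
$$R_0=dMB\log T+d\sqrt{MT}\log(MT/\alpha),\qquad \Lambda=\log^{1/4}\frac{2T}{B\alpha}.$$
The notation $\widetilde O$ hides only powers of $\log T$. Privacy is meant as in Section 3.3. Each regret bound holds with probability at least $1-\alpha$, for both versions of the algorithm, with $\lambda$ and $\beta$ as in Appendix A.

### 5.1 Federated LCBs under Silo-level LDP

**Theorem 1 (silo-level LDP).** *Let $\epsilon>0$, $\delta\in(0,1)$ and $\sigma_0^2=9\kappa(\log(2/\delta)+\epsilon)/\epsilon^2$. The Gaussian protocol is $(\epsilon,\delta)$-silo-level LDP, and*
$$R_M(T)=O(R_0)+\widetilde O\Big(\sqrt T\,(Md)^{3/4}\,\frac{(\log(2/\delta)+\epsilon)^{1/4}}{\sqrt\epsilon}\,\Lambda\Big).$$
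*If $\Delta\le2$, and in particular under the sensitivity premise of [ZC], the constant 9 can be replaced by 8.*

The proof in [ZC] yields the same factor $(\log(2/\delta)+\epsilon)^{1/4}$. Their statement shortens it to $\log^{1/4}(1/\delta)$, which has the same order when $\delta\le1/2$ and $\epsilon=O(\log(1/\delta))$.

### 5.2 Federated LCBs under SDP

**Theorem 2 (SDP via amplification).** *Let $0<\epsilon\le\sqrt\kappa/(T\sqrt M)$ and $0<\delta\le\kappa/(e^2T)$. Put $p=\max\{2,\log(\epsilon/\delta)\}$. The shuffled Gaussian protocol is $(\epsilon,\delta)$-SDP whenever*
$$\sigma_0^2\ge\frac{1500\,\kappa p^3}{M\epsilon^2}.$$
*The right side is $O\big(\kappa\log(1/\delta)\log(\kappa/(\delta T))\log(M\kappa/\delta)/(M\epsilon^2)\big)$. When $\sigma_0^2$ is of at most this order,*
$$R_M(T)=O(R_0)+\widetilde O\Big(d^{3/4}\sqrt{MT}\,\frac{\log^{3/4}(M\kappa/\delta)}{\sqrt\epsilon}\,\Lambda\Big).$$

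**Theorem 3 (SDP via vector sums).** *For all $\epsilon>0$ and $\delta\in(0,1]$, there are parameters for which the vector-sum protocol is $(\epsilon,\delta)$-SDP and*
$$R_M(T)=O(R_0)+\widetilde O\Big(d^{3/4}\sqrt{MT}\,\frac{(\log(2/\delta)+\epsilon)^{1/4}}{\sqrt\epsilon}\,\Lambda\Big).$$

On the range $\epsilon\le60\sqrt{2\kappa\log(2/\delta)}$ considered in [ZC], the numerator is $\widetilde O(\log^{1/4}(2/\delta))$. Their bound has $\log^{3/4}(\kappa d^2/\delta)$ in its place.

In all three theorems, $B=\sqrt{T/M}$ gives $R_0=O(d\sqrt{MT}\log(MT/\alpha))$ with $\sqrt{MT}$ synchronizations.

### 5.3 Key Techniques: Overview

Let $\zeta_k\in\mathbb R^m$ be the error in the server's estimate of the sum of all records from the first $k$ batches. The regret analysis needs only one property of these errors.

**Lemma 4 (regret).** *Suppose $\mathbb Ee^{\langle v,\zeta_k\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$ and $k$. Then, with probability at least $1-\alpha$,*
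$$R_M(T)=O\big(R_0+d^{3/4}\sqrt{sMT\log T}\,\Lambda\big).$$

The gain from shuffling comes from the next lemma. Its proof rests on the fact that swapping two messages before the shuffle does not change the output law. Swapping the changed message with each message in turn gives $M$ expressions for one likelihood ratio. Averaging them gains a factor $\sqrt M$.

**Lemma 5 (amplification).** *Let $p\ge2$, and let $\mu_1',\mu_1,\dots,\mu_M\in\mathbb R^m$ have pairwise distances at most $\sigma/\sqrt{2p}$. Let $Q$ be the law of a uniform shuffle of independent vectors $Y_i\sim\mathcal N(\mu_i,\sigma^2I)$. Define $Q'$ in the same way with $\mu_1'$ in place of $\mu_1$. Then*
$$\Big\|\frac{dQ'}{dQ}-1\Big\|_{L^p(Q)}\le\frac{6p\,\|\mu_1'-\mu_1\|}{\sigma\sqrt M}.$$

## 6 Concluding Remarks

Gaussianity enters the proof of Lemma 5 only in the final moment estimate. The averaging argument applies to any local randomizers whose likelihood ratios have enough moments.

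Theorem 3, like its counterpart in [ZC], asserts only that suitable parameters exist. Our proof takes $g$ large and does not control the message length. For short messages one should still use the quantitative analysis of [CJMP].

## Appendix A. A Generic Regret Analysis

**Proof of Lemma 4.** Set
$$\rho=\frac MT+4s\sqrt{d\log9+\log(8K/\alpha)},\qquad \Gamma=d\log(1+T^2),$$
$$\lambda=2\rho,\qquad \beta=\sqrt{\Gamma+2\log(2MT/\alpha)}+4\sqrt\rho .$$
Since $\rho\ge M/T$, any sum $G$ of at most $MT$ matrices $xx^\top$ satisfies $\log\det(I+G/\rho)\le\Gamma$. Let $A_k=\rho I+\sum xx^\top$, where the sum runs over all silos and the first $k$ batches.

**Step 1: Privacy noise.** Split $\zeta_k$ into a vector $h_k$ and a symmetric matrix $N_k$, with $\zeta_0=0$. Take a $1/4$-net of the unit sphere with at most $9^d$ points $u$. Then $\|h_k\|\le2\max_u|\langle u,h_k\rangle|$ and $\|N_k\|\le2\max_u|u^\top N_ku|$.

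Both forms can be written as $\langle v,\zeta_k\rangle$ with $\|v\|^2\le2$. So each exceeds $\rho/2$ in absolute value with probability at most $2e^{-\rho^2/(16s^2)}$. By a union bound, $\|h_k\|,\|N_k\|\le\rho$ for all $k$, except with probability $\alpha/2$.

**Step 2: Confidence.** Fix $(t,i)$ in batch $k$. In either version, the observations entering its estimate have a deterministic index set. Let $G=\sum xx^\top$ and $S=\sum x\eta$ over that set.

Hoeffding's lemma and successive conditioning give $\mathbb E\exp(\langle u,S\rangle-\frac12u^\top Gu)\le1$ for every $u$. Averaging over $u\sim\mathcal N(0,\rho^{-1}I)$ gives
$$\mathbb E\Big[\det(I+G/\rho)^{-1/2}\exp\big(\tfrac12\|S\|^2_{(\rho I+G)^{-1}}\big)\Big]\le1 .$$
By Markov's inequality and a union bound, $\|S\|^2_{(\rho I+G)^{-1}}\le\Gamma+2\log(2MT/\alpha)$ for all $(t,i)$, except with probability $\alpha/2$.

Assume from now on that both good events hold. Then
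$$V=2\rho I+N_{k-1}+G\succeq\rho I+G\succeq A_{k-1},$$
$$V(\hat\theta-\theta^*)=S+h_{k-1}-(2\rho I+N_{k-1})\theta^*.$$
The last two terms have total Euclidean norm at most $4\rho$, so $\|\hat\theta-\theta^*\|_V\le\beta$. By optimism, the regret at $(t,i)$ is at most $2\beta\|x_{t,i}\|_{V^{-1}}\le2\beta\|x_{t,i}\|_{A_{k-1}^{-1}}$. It is also at most $2$.

**Step 3: Summation.** Each batch has $n=MB$ observations. Put
$$X_k=A_{k-1}^{-1/2}(A_k-A_{k-1})A_{k-1}^{-1/2}\succeq0,\qquad u_k=\operatorname{tr}X_k=\sum_{\text{batch }k}\|x\|^2_{A_{k-1}^{-1}}.$$
Then
$$\ell_k:=\log\frac{\det A_k}{\det A_{k-1}}=\log\det(I+X_k)\ge\log(1+u_k)\ge\tfrac12\min\{1,u_k\}.$$
By Cauchy–Schwarz, the regret of batch $k$ is at most
$$\min\{2n,\ 2\beta\sqrt{nu_k}\}\le4n\ell_k+2\beta\sqrt{2n\ell_k}.$$
The $\ell_k$ telescope to at most $\Gamma$. A second use of Cauchy–Schwarz gives
$$R_M(T)\le4MB\,\Gamma+2\beta\sqrt{2MT\,\Gamma}.$$
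Substituting $\beta$ proves the lemma. The term $M/T$ in $\rho$ contributes only $O(M\sqrt\Gamma)=O(MB\Gamma)$. ∎

## Appendix B. Details on Silo-level LDP

We include the standard Gaussian accounting [BS, Mir] for completeness.

**Lemma 6.** *Suppose that, given the earlier releases, release $k$ is Gaussian with fixed covariance $\sigma_k^2I$, where $\sigma_k\ge\sigma$. Suppose the conditional means under two inputs are always within distance $\Delta$, and agree outside a fixed set of at most $\kappa$ indices. If $\sigma^2\ge\kappa\Delta^2(2\log(1/\delta)+\epsilon)/\epsilon^2$, then the transcript laws satisfy $P'(E)\le e^\epsilon P(E)+\delta$ for all $E$.*

*Proof.* Let $L=dP'/dP$ and $q=1+2\log(1/\delta)/\epsilon$, so that $\sigma^2\ge q\kappa\Delta^2/\epsilon$. The ratio $L$ is a product of conditional likelihood ratios. All but at most $\kappa$ of them equal one, and each has conditional $q$-th moment at most $e^{q(q-1)\Delta^2/(2\sigma^2)}$. Hence $\mathbb E_PL^q\le e^{(q-1)\epsilon/2}$, and
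$$P'(E)-e^\epsilon P(E)\le P'(L>e^\epsilon)\le e^{-(q-1)\epsilon}\,\mathbb E_PL^q\le\delta.\qquad∎$$

**Proof of Theorem 1.** *Privacy.* Given the earlier messages, adjacent inputs change only the p-sums that contain the changed record. There are at most $\kappa$ of these, and each moves by at most $\Delta$. By Lemma 6, the variance $2\Delta^2\kappa(\log(2/\delta)+\epsilon)/\epsilon^2$ suffices. We may always take $2\Delta^2=9$, and $2\Delta^2\le8$ if $\Delta\le2$.

*Regret.* Apply Lemma 4 with $s^2=M\kappa\sigma_0^2$. ∎

## Appendix C. Details on SDP

### C.1 Amplification

**Lemma 7 (see [Rio]).** *If $p\ge2$, $X,Y\in L^p$ and $\mathbb E[Y\mid X]=0$, then*
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .$$

*Proof.* We may assume $\|X\|_p>0$. The function $F(t)=\mathbb E|X+tY|^p$ is convex and $C^2$ with $F'(0)=0$, so it is positive. Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|Y\|_p^2$. Thus $\psi=F^{2/p}$ satisfies $\psi'(0)=0$ and
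$$\psi''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|Y\|_p^2 .$$
Taylor's formula on $[0,1]$ gives the claim. ∎

**Proof of Lemma 5.** Rescale so that $\sigma=1$. Let $f_i$ and $f_1'$ be the Gaussian densities with means $\mu_i$ and $\mu_1'$. Let $\nu,\nu'$ be the two laws of the *unshuffled* vector $Y=(Y_1,\dots,Y_M)$. Let $\nu_i,\nu_i'$ be their images under the swap of positions $1$ and $i$. All expectations below are taken with $Y\sim\nu$. Define
$$\xi_i=\frac{d\nu_i'}{d\nu}-\frac{d\nu_i}{d\nu}=\frac{f_i(Y_1)}{f_1(Y_1)}\cdot\frac{f_1'(Y_i)-f_1(Y_i)}{f_i(Y_i)},\qquad i=1,\dots,M.$$

**Step 1: Averaging.** Let $\bar Y$ be a uniform shuffle of $Y$. Shuffling $\nu_i$ gives $Q$, and shuffling $\nu_i'$ gives $Q'$. So $\mathbb E[\xi_i\mathbf 1\{\bar Y\in E\}]=Q'(E)-Q(E)$ for every $i$ and $E$. Averaging over $i$ yields
$$\frac{dQ'}{dQ}(\bar Y)-1=\mathbb E\Big[\frac1M\sum_{i=1}^M\xi_i\ \Big|\ \bar Y\Big].$$

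The second factor of $\xi_i$ is a mean-zero function of $Y_i$. The first depends only on $Y_1$, and equals one when $i=1$. Hence $\mathbb E[\xi_i\mid Y_1,\dots,Y_{i-1}]=0$. Jensen's inequality and repeated use of Lemma 7 give
$$\Big\|\frac{dQ'}{dQ}-1\Big\|_{L^p(Q)}\le\sqrt{\frac pM}\ \max_i\|\xi_i\|_p .\tag{1}$$

**Step 2: One term.** The vector $Z=Y-\mathbb EY$ is standard Gaussian. The laws $\nu_i,\nu_i'$ are translates of $\nu$ by vectors $a,a'$, with $\|a'-a\|=\|\mu_1'-\mu_1\|$. Each of $a,a'$ has at most two nonzero blocks, and each block is a difference of two means. So $\|a\|,\|a'\|\le p^{-1/2}$.

Write $e_c=\exp(\langle c,Z\rangle-\|c\|^2/2)$ and $c(t)=a+t(a'-a)$. Then
$$\xi_i=e_{a'}-e_a=\int_0^1e_{c(t)}\,\langle a'-a,\ Z-c(t)\rangle\,dt .$$
Along this segment, $\|e_c\|_{2p}=e^{(2p-1)\|c\|^2/2}\le e$. A standard normal variable has $L^{2p}$ norm at most $\sqrt{2p}$. By Minkowski and Cauchy–Schwarz,
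$$\|\xi_i\|_p\le e\big(\sqrt{2p}+p^{-1/2}\big)\|a'-a\|\le6\sqrt p\,\|\mu_1'-\mu_1\| .$$
Substituting into (1) proves the lemma. ∎

**Proof of Theorem 2.** *Parameters.* The hypotheses give $\epsilon\le\kappa/T\le1$ and $\kappa/(\delta T)\ge e^2$. Hence
$$p\le\log\frac{\kappa}{\delta T}\le\log\frac1\delta\le\log\frac{M\kappa}\delta,\tag{2}$$
which proves the stated order of the variance. Also $\kappa/(M\epsilon^2)\ge T^2$, so $\sigma_0^2\ge9pT^2$.

*Privacy.* Take $\Delta^2=9/2$, and let $P,P'$ be the transcript laws under adjacent inputs. Let $L_k$ be the likelihood ratio of the $k$-th shuffled release given the earlier ones. Put $H_k=L_1\cdots L_k$, with $H_0=1$. Under $P$, this is a martingale with $H_K=dP'/dP$.

We have $L_k=1$ unless $J_k$ contains the changed batch, which happens for at most $\kappa$ fixed indices $k$. At such an index, one silo's p-sum moves by at most $\Delta$. All the p-sums, under both inputs, are sums of the same number of records, and this number is at most $T$. Their pairwise distances are therefore at most $T\Delta\le\sigma_0/\sqrt{2p}$. Applying Lemma 5 conditionally on the earlier releases gives
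$$\|H_k-H_{k-1}\|_p\le\omega\|H_{k-1}\|_p,\qquad \omega=\frac{6p\Delta}{\sigma_0\sqrt M}.$$

Put $r=\kappa p\omega^2=162\kappa p^3/(M\sigma_0^2)\le\epsilon^2/9$. By Lemma 7, each of these at most $\kappa$ steps multiplies $\|H_k\|_p^2$ by at most $1+p\omega^2$. So $\|H_k\|_p^2\le e^r$ for all $k$. Lemma 7 then also gives
$$\|H_K-1\|_p^2\le p\sum_k\|H_k-H_{k-1}\|_p^2\le re^r\le\frac{\epsilon^2}{e^2}.$$
Finally, $e^\epsilon\ge1+\epsilon$ and $(u-1)_+\le|u|^p$. So for every event $E$,
$$P'(E)-e^\epsilon P(E)\le\mathbb E_P(H_K-1-\epsilon)_+\le\epsilon\,\mathbb E_P\Big|\frac{H_K-1}{\epsilon}\Big|^p\le\epsilon e^{-p}\le\delta .$$

*Regret.* Apply Lemma 4 with $s^2=M\kappa\sigma_0^2$, which is $O(\kappa^2\log^3(M\kappa/\delta)/\epsilon^2)$ by (2). ∎

### C.2 The Vector-Sum Protocol

Using binomial noise in place of Gaussian noise goes back to [DKMMN]. We need only the following classical fact:

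> As $N\to\infty$, the total variation distance between $\mathrm{Bin}(N,1/4)$ and the nearest integer to $\mathcal N(N/4,3N/16)$ tends to zero.

To see this, add an independent $\mathrm{Unif}[-\frac12,\frac12]$ variable to the binomial and standardize. By the local de Moivre–Laplace theorem, the resulting density converges pointwise to the normal density. Scheffé's lemma gives convergence in total variation, and rounding cannot increase this distance.

**Proof of Theorem 3.** Put
$$\sigma^2=\frac{9\kappa(2\log(2/\delta)+\epsilon)}{\epsilon^2},\qquad b=\Big\lceil\frac{4g^2\sigma^2}{3n}\Big\rceil .$$
We take $g$ sufficiently large in terms of $M,T,B,d,\epsilon,\delta$.

*Privacy.* The shuffler's output can be generated by sorting the bits and then applying a fresh uniform permutation. These permutations and the rounding variables $u$ are independent of the input, so it suffices to prove privacy with them fixed. Each release is then equivalent to its $m$ counts. Each count is a sum of rounded encodings plus an independent $\mathrm{Bin}(nb,1/4)$ variable.

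Replace each of these $Km$ binomials by a rounded Gaussian as in the fact above, and clip the counts to their valid range. By coupling the noise variables, this changes the transcript law by at most $\tau$ in total variation. Here $\tau\to0$ as $g\to\infty$, uniformly over inputs and the fixed randomness.

The new transcript is a post-processing of a sequence of Gaussian releases. On the scale of the records, their means are the sums of the rounded records, and their variances are $3nb/(4g^2)\ge\sigma^2$. Rounding moves each coordinate by at most $2/g$. So adjacent inputs change at most $\kappa$ of the means, each by at most $\sqrt{9/2}+4\sqrt m/g\le3$.

Apply Lemma 6 with sensitivity $3$ and failure probability $\delta/2$. For large $g$, the original protocol satisfies
$$P'(E)\le e^\epsilon P(E)+\delta/2+(1+e^\epsilon)\tau\le e^\epsilon P(E)+\delta .$$

*Regret.* Now let all the protocol's randomness vary again. Given everything before release $k$, the coordinates of its error are independent. Each is a sum of $n(b+1)$ independent centered variables, each confined to an interval of length $2/g$. By Hoeffding's lemma, the error is conditionally sub-Gaussian with variance proxy
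$$\frac{n(b+1)}{g^2}\le\frac43\sigma^2+\frac{2n}{g^2}\le2\sigma^2 .$$
Each $\zeta_k$ is a sum of at most $\kappa$ such errors. By successive conditioning, Lemma 4 applies with $s^2=2\kappa\sigma^2$. ∎
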